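\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[ruled]{algorithm2e}
\usepackage[margin=1.15in]{geometry}
\usepackage[authoryear,round]{natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\bf A Short Proof of the Oracle Inequalities for Mixture-of-Experts Routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
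Mixture-of-experts (MoE) models average expert predictors with input-dependent weights, and the router producing these weights must be learned while the experts are still changing. He et al.\ (2026) established oracle inequalities for this problem under dense softmax and sparse Top-$K$ gating. In this paper, we give a short, self-contained proof of both inequalities, for the same estimators, under the same assumptions and with the same rates. The proof follows a single aggregation weight. An elementary polynomial identity shows that the squared error of the aggregate pushes the logarithm of this weight upward, while the weight can never exceed one. The estimated noise scale is handled by the triangle inequality, and the softmax discretization by a ratio of exponentials. These arguments replace the Hellinger comparison, the martingale expansion and the Jacobian norm computation in the earlier proof.
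\end{abstract}

\section{Introduction}

Many large neural networks divide their capacity among experts and let a router decide which of them act on a given input. This mixture-of-experts (MoE) design goes back to \citet{jacobs1991}. Its modern versions often activate only the $K$ highest-scoring experts \citep{shazeer2017} and may add shared experts that act on every input \citep{dai2024}. A basic statistical question is how much accuracy is lost because the router has to be learned from data.

\citet{he2026} answer this question with a pair of oracle inequalities, one for dense gating and one for Top-$K$ gating. Their estimator discretizes the router parameter and combines the resulting predictors with likelihood-based weights. Its risk is at most a constant multiple of the sum of the approximation error, the expert-learning error and a nearly parametric router-estimation cost. The MoE model may be misspecified, the experts may follow any predictable training rule, and the noise has an unknown scale and may have only four moments.

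The analysis of such weights has a long history. The telescoping of predictive log likelihoods appears in \citet{barron1987}, and \citet{yang2001,yang2004} used it to derive squared-error bounds for regression and forecasting. The proof in \citet{he2026} follows this line. More recently, \citet{ghosh2026} obtained oracle inequalities for dense and sparse MoE through offset complexities and the Natarajan dimension. Their results concern the in-sample risk of least squares under Gaussian noise, so they do not cover the estimator or the noise distributions considered here. We know of no proof of the two inequalities other than the original one.

That proof contains three substantial computations. Logarithmic loss is converted to squared error through the Hellinger distance, a moment inequality and a case distinction. The variance estimator is expanded into three terms, one of which requires a martingale argument. The discretization is controlled by computing an operator norm of the softmax Jacobian. We show that all three can be avoided.

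Our first contribution is a direct conversion from logarithmic loss to squared error. It uses only $\log x\le x-1$ and the identity
\begin{align}
(1+v+v^2/2)(1-v+v^2/2)=1+v^4/4. \label{eq:identity}
\end{align}
It shows that the expected increment of any candidate's log weight is at least a multiple of the squared error of the aggregate, minus a multiple of that candidate's squared location and scale errors. With $N$ candidates, the increments sum to at most $\log N$. This gives the aggregation bound with explicit constants.

Our second contribution is to reduce the other two computations to pathwise comparisons. The estimated standard deviation is a Euclidean norm, so the triangle inequality controls it without any cross term. Perturbing every score by at most $\delta$ changes every softmax weight by a factor of at most $e^{2\delta}$, so no derivative is needed. The dense and sparse theorems then follow from one bound, valid for any gate.

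The ingredients have earlier sources, and our contribution is the proof assembled from them. The theorems, the estimator, the comparison with a nearby net point, the projection argument and the union bound over Top-$K$ boundaries are taken from \citet{he2026}. Following one log weight is a form of the classical telescoping argument above. The polynomials in \eqref{eq:identity} are those used by \citet{catoni2012} for robust mean estimation. We use them as test functions, in the manner of the Donsker--Varadhan variational formula. Lower bounds on divergences in terms of two moments are themselves well known; see, for example, \citet{nishiyama2019,nishiyama2020}. Comparing an estimated scale with the empirical noise level is familiar from the scaled lasso \citep{sun2012}, and the softmax ratio bound is the usual calculation for the exponential mechanism \citep{mcsherry2007}. No result from these papers is assumed in our proofs.

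Section~\ref{subsec:formulation} describes the predictors. Sections~\ref{sec:dense} and~\ref{sec:sparse} state the dense and sparse risk bounds, and Section~\ref{sec:conclusion} compares our proof with the original. Appendices~\ref{app:dense} and~\ref{app:sparse} contain the complete arguments.

\medskip
\noindent\textbf{Notation}. We write $[M]=\{1,\ldots,M\}$ and $[a]_+=\max\{a,0\}$. The norm $\|\cdot\|$ is that of $L_2(P_X)$, while $\|\cdot\|_1$ and $\|\cdot\|_2$ are the usual vector norms. For densities $p$ and $q$, let $D(p\|q)=\int p\log(p/q)$. The relation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on the quantities held fixed in the relevant statement, and $a\asymp b$ means $a\lesssim b\lesssim a$.

\subsection{Mathematical formulation of the MoE predictors}\label{subsec:formulation}

Inputs lie in a compact set $\cX\subset\RR^d$ on which $\|x\|_2\le C_X\sqrt d$. There are $M_S$ shared experts and $M$ routed experts. The number $M_S$ is fixed, whereas $M$ may grow with the sample size. A parameter $\theta=(\beta_m,\alpha_m)_{m\in[M]}\in\RR^{M(d+1)}$ assigns to $x$ the score vector $z=z(x;\theta)$ with coordinates $z_m=\beta_m^\top x+\alpha_m$.

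A gate turns these scores into a probability vector $g(x;\theta)$. The \textbf{dense softmax gate} is
\begin{align}
g_m(x;\theta)=\frac{e^{z_m}}{\sum_{j=1}^M e^{z_j}}. \label{eq:softmax}
\end{align}
For $K\in[M]$ and a positive function $\phi$, the \textbf{Top-$K$ gate} is
\begin{align}
g(x;\theta)=G_{J(z)}(z),\qquad G_{J,m}(z)=\frac{\phi(z_m)\one\{m\in J\}}{\sum_{j\in J}\phi(z_j)}, \label{eq:topk}
\end{align}
where $J(z)$ indexes the $K$ largest scores, with ties broken by any fixed rule.

Let $\hat f^t_{S,\ell}$ and $\hat f^t_{R,m}$ be the shared and routed experts after $t$ observations. The corresponding MoE predictor is
\begin{align}
\check f^t(x;\theta)=\sum_{\ell=1}^{M_S}\hat f^t_{S,\ell}(x)+\sum_{m=1}^M g_m(x;\theta)\hat f^t_{R,m}(x). \label{eq:predictor}
\end{align}
Replacing the experts in \eqref{eq:predictor} by deterministic benchmarks $f^*_{S,\ell}$ and $f^*_{R,m}$ defines $f^*(x;\theta)$. The experts and their benchmarks may depend on the sample size, which we suppress in the notation.

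\section{Risk bounds for dense routing}\label{sec:dense}

We first recall the setting and the estimator of \citet[Section~3]{he2026}. Both are shared by the dense and sparse results.

\subsection{Setting and estimation procedure}

The data $Z_i=(X_i,Y_i)$, $i\in[n]$, are i.i.d., with $X_i\sim P_X$ and $Y_i=f_0(X_i)+\varepsilon_i$. The experts at time $t$ are random functions measurable with respect to $\cF_t=\sigma(Z_1,\ldots,Z_t,\mathcal U)$, where the auxiliary randomness $\mathcal U$ is independent of the data. Write $n=n_1+n_2+n_3$ with positive integers $n_1,n_2,n_3$. The calibration and aggregation times are
\begin{align*}
I_2=\{n_1,\ldots,n_1+n_2-1\},\qquad I_3=\{n_1+n_2,\ldots,n-1\}.
\end{align*}
Since $X_{t+1}$ is independent of $\cF_t$, the average risk of a sequence of $\cF_t$-measurable predictors $\mu^t$ over block $b\in\{2,3\}$ can be written as
\begin{align}
R_b(\mu):=\frac1{n_b}\sum_{t\in I_b}\EE\|\mu^t-f_0\|^2
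=\frac1{n_b}\sum_{t\in I_b}\EE\{\mu^t(X_{t+1})-f_0(X_{t+1})\}^2. \label{eq:risk}
\end{align}

\begin{assumption}\label{ass:theta}
The parameter space $\Theta$ is compact, is normalized by $(\beta_M,\alpha_M)=0$, and lies in a box of radius $C_1\log M$, where $C_1>1/2$ is fixed.
\end{assumption}

\begin{assumption}\label{ass:experts}
There are a constant $C_2$ and deterministic numbers $a_t$ such that every shared or routed expert $\hat f^t$ and its benchmark $f^*$ satisfy $\EE\|\hat f^t-f^*\|^2\le C_2a_t^2$ for $t\in I_2\cup I_3$. We put $\bar a_{n_b}^2=n_b^{-1}\sum_{t\in I_b}a_t^2$.
\end{assumption}

\begin{assumption}\label{ass:bounded}
Almost surely, $f_0$, the experts and their benchmarks are all bounded in supremum norm by a constant $A$.
\end{assumption}

\begin{assumption}\label{ass:noise}
The noise is independent of $X$, with density $p(y)=\sigma^{-1}h(y/\sigma)$. The scale $\sigma$ lies in a known interval $[\underline\sigma,\bar\sigma]\subset(0,\infty)$. The known density $h$ has mean zero, variance one and finite fourth moment $\kappa$. For all $\tau_0\in(0,1)$ and $T_0>0$, there is a constant $C_3(\tau_0,T_0)$ such that
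\begin{align*}
\int h(y)\log\frac{h(y)}{\tau^{-1}h((y-u)/\tau)}\,dy\le C_3(\tau_0,T_0)\{(1-\tau)^2+u^2\}
\end{align*}
whenever $\tau_0\le\tau\le\tau_0^{-1}$ and $|u|\le T_0$.
\end{assumption}

The estimator uses a deterministic Euclidean $\eta$-net $\{\theta^{(1)},\ldots,\theta^{(N)}\}$ of $\Theta$. As in the proofs of \citet{he2026}, the net is understood to have the size of a grid:
\begin{align}
\log N\lesssim Md\log(2+Md/\eta). \label{eq:net}
\end{align}
To obtain such a net, cut the box in Assumption~\ref{ass:theta} into cubes of diameter at most $\eta$, and take one point of $\Theta$ from each cube that meets it. With $k=(M-1)(d+1)$ free coordinates, this gives $N\le(1+2C_1\eta^{-1}\sqrt k\log M)^k$, which implies \eqref{eq:net}.

Algorithm~\ref{alg} describes the procedure. We omit its initial random permutation of the sample, which does not change the law of the data.

\begin{algorithm}[ht]
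\caption{Discretized aggregation (He et al., 2026)}\label{alg}
\textbf{Input:} Data, block sizes, a gate, an expert update rule and an $\eta$-net.\\
\textbf{Output:} Online predictors $\{\tilde f^t\}_{t\in I_3}$ and a projected estimator $\hat f_0$.
\begin{enumerate}[label=(\alph*),leftmargin=*,rightmargin=2em]
\item \textbf{Candidates:} Train the experts on $Z_1,\ldots,Z_{n_1}$ and update them after each later observation. Put $\mu_s^t=\check f^t(\cdot;\theta^{(s)})$ for $s\in[N]$.

\item \textbf{Calibration:} Let $\hat\sigma_s$ be the point of $[\underline\sigma,\bar\sigma]$ nearest to
\[
\tilde\sigma_s=\Big[\frac1{n_2}\sum_{t\in I_2}\{Y_{t+1}-\mu_s^t(X_{t+1})\}^2\Big]^{1/2}.
\]

\item \textbf{Aggregation:} Start from $w_{s,n_1+n_2}=1/N$. For $t\in I_3$, output $\tilde f^t=\sum_s w_{s,t}\mu_s^t$ and update the probability vector of weights by
\[
w_{s,t+1}\propto w_{s,t}\,\hat\sigma_s^{-1}h\big(\{Y_{t+1}-\mu_s^t(X_{t+1})\}/\hat\sigma_s\big).
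\]

\item \textbf{Projection:} Form $\tilde f_0=n_3^{-1}\sum_{t\in I_3}\tilde f^t$ and $\bar\mu_s=n_3^{-1}\sum_{t\in I_3}\mu_s^t$. Let $\hat f_0$ be a member of $\{\bar\mu_1,\ldots,\bar\mu_N\}$ nearest to $\tilde f_0$ in $L_2(P_X)$.
\end{enumerate}
\end{algorithm}

\subsection{The oracle inequality for softmax gating}

The next theorem is the dense oracle inequality of \citet[Section~3.2]{he2026}.

\begin{theorem}\label{thm:dense}
Let Assumptions~\ref{ass:theta}--\ref{ass:noise} hold. Apply Algorithm~\ref{alg} with the gate \eqref{eq:softmax}, block sizes $n_1\asymp n_2\asymp n_3$ and a mesh satisfying $(M\sqrt n)^{-1}\lesssim\eta\lesssim\sqrt{M/n}$. Then $R_3(\tilde f)$ and $\EE\|\hat f_0-f_0\|^2$ are both at most
\begin{align*}
C\left\{\inf_{\theta\in\Theta}\|f^*(\cdot;\theta)-f_0\|^2+M(\bar a_{n_2}^2+\bar a_{n_3}^2)+\frac{Md}{n}\log(Mdn)\right\},
\end{align*}
where $C$ does not depend on $n$, $M$ or $d$.
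\end{theorem}

The three terms are the approximation error, the expert-learning error and the cost of estimating the router. In the proof, the first two enter only through the risk of one candidate. The third accounts for the discretization and for the total amount $\log N$ by which that candidate's log weight can rise.

\begin{remark}
\citet{he2026} state the result for $\eta\asymp(M\sqrt n)^{-1}$ and take $\eta\asymp\sqrt{M/n_3}$ in its proof. The range in Theorem~\ref{thm:dense} includes both choices.
\end{remark}

\section{Risk bounds for sparse routing}\label{sec:sparse}

A Top-$K$ gate can jump when two scores cross. The sparse result therefore requires smoothness on each active set and control of the probability of near ties. In this section, $M\ge2$.

\begin{definition}\label{def:regular}
A continuous, strictly increasing $\phi:\RR\to(0,\infty)$ is \textbf{regular} if there are constants $L_\phi>0$ and $l_\phi\ge0$, free of $M$, such that
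\begin{align*}
\|G_J(z)-G_J(z')\|_2\le L_\phi M^{l_\phi}\|z-z'\|_2
\end{align*}
for all $z,z'\in\RR^M$ and all $J\subset[M]$ of size $K$.
\end{definition}

\begin{assumption}\label{ass:margin}
There is a constant $C_4$ such that $\PP(|v^\top X+c|\le\epsilon)\le C_4\epsilon$ for all unit vectors $v\in\RR^d$, all $c\in\RR$ and all $\epsilon>0$.
\end{assumption}

For $r\in(0,1)$, let $\Theta_r=\{\theta\in\Theta:\min_{i\ne j}\|\beta_i-\beta_j\|_2\ge r\}$. The following is the sparse oracle inequality of \citet[Section~4.1]{he2026}.

\begin{theorem}\label{thm:sparse}
Let Assumptions~\ref{ass:theta}--\ref{ass:margin} hold and let $\phi$ be regular. Apply Algorithm~\ref{alg} with the gate \eqref{eq:topk}, block sizes $n_1\asymp n_2\asymp n_3$ and mesh $\eta\asymp\sqrt d\,r/(n_3M^{2+2l_\phi})$. Then $R_3(\tilde f)$ and $\EE\|\hat f_0-f_0\|^2$ are both at most
\begin{align*}
C\left\{\inf_{\theta\in\Theta_r}\|f^*(\cdot;\theta)-f_0\|^2+M(\bar a_{n_2}^2+\bar a_{n_3}^2)+\frac{Md}{n}\log\frac{Mdn}{r}\right\},
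\end{align*}
where $C$ does not depend on $n$, $M$, $d$ or $r$, and depends on $K$ only through $L_\phi$ and $l_\phi$.
\end{theorem}

The discontinuity of the gate affects only the error made in rounding $\theta$ to the net. Its price is the finer mesh, which produces the additional term $(Md/n)\log(1/r)$.

\section{Conclusions and outlook}\label{sec:conclusion}

\subsection{Main conclusions}

Both oracle inequalities follow from the drift of one log weight and a bound on the risk of one candidate. Table~\ref{tab} lists the steps at which our argument differs from the original.

\begin{table}[ht]
\centering\small
\caption{Comparison with Appendices B.1, C.1 and C.2 of He et al.\ (2026)}\label{tab}
\begin{tabular}{p{0.2\textwidth}p{0.41\textwidth}p{0.28\textwidth}}
\toprule
Step & Original proof & Present proof\\
\midrule
Logarithmic loss to squared error & Hellinger comparison, moment inequality and two cases & $\log x\le x-1$ and \eqref{eq:identity}\\[3pt]
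Noise scale & Three-term expansion, martingale orthogonality and fourth powers of forecast errors & Triangle inequality \eqref{eq:scale}\\[3pt]
Evolving experts & Separate lemma, uniform in $\theta$ & Cauchy--Schwarz at one $\theta$\\[3pt]
Softmax gate & $(\infty,1)$ norm of the Jacobian, integrated along a segment & Ratio of exponentials\\[3pt]
Top-$K$ gate & H\"older modulus in $L_2$, support counting and a second oracle argument & Pointwise bound \eqref{eq:topk-round}, inserted in \eqref{eq:general}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Limitations and open questions}

The estimator is unchanged, and so are its limitations. The net can be exponentially large in $Md$, and the projection requires knowledge of $P_X$. Our argument bounds expected risks and does not give leading constant one. It would be useful to know whether an equally short analysis applies to a router that can be computed efficiently.

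\begin{thebibliography}{99}\small

\bibitem[Barron(1987)]{barron1987}
Barron, A.~R. (1987). Are Bayes rules consistent in information? In \emph{Open Problems in Communication and Computation}, 85--91. Springer.

\bibitem[Catoni(2012)]{catoni2012}
Catoni, O. (2012). Challenging the empirical mean and empirical variance: A deviation study. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 48(4):1148--1185.

\bibitem[Dai et~al.(2024)]{dai2024}
Dai, D., et al. (2024). DeepSeekMoE: Towards ultimate expert specialization in mixture-of-experts language models. arXiv:2401.06066.

\bibitem[Ghosh et~al.(2026)]{ghosh2026}
Ghosh, S., Nguyen, H., and Rinaldo, A. (2026). Sparsity saves compute, not samples: Oracle inequalities for dense and sparse mixture of experts. arXiv:2610.15039.

\bibitem[He et~al.(2026)]{he2026}
He, S., Yang, B., Hu, J., Gao, Z., and Yang, Y. (2026). Towards a statistical understanding of mixture-of-experts. arXiv:2609.03501.

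\bibitem[Jacobs et~al.(1991)]{jacobs1991}
Jacobs, R.~A., Jordan, M.~I., Nowlan, S.~J., and Hinton, G.~E. (1991). Adaptive mixtures of local experts. \emph{Neural Computation}, 3(1):79--87.

\bibitem[McSherry and Talwar(2007)]{mcsherry2007}
McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. In \emph{48th IEEE Symposium on Foundations of Computer Science}, 94--103.

\bibitem[Nishiyama(2019)]{nishiyama2019}
Nishiyama, T. (2019). A new lower bound for Kullback--Leibler divergence based on Hammersley--Chapman--Robbins bound. arXiv:1907.00288.

\bibitem[Nishiyama(2020)]{nishiyama2020}
Nishiyama, T. (2020). A tight lower bound for the Hellinger distance with given means and variances. arXiv:2010.13548.

\bibitem[Shazeer et~al.(2017)]{shazeer2017}
Shazeer, N., et al. (2017). Outrageously large neural networks: The sparsely-gated mixture-of-experts layer. In \emph{International Conference on Learning Representations}.

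\bibitem[Sun and Zhang(2012)]{sun2012}
Sun, T. and Zhang, C.-H. (2012). Scaled sparse linear regression. \emph{Biometrika}, 99(4):879--898.

\bibitem[Yang(2001)]{yang2001}
Yang, Y. (2001). Adaptive regression by mixing. \emph{Journal of the American Statistical Association}, 96(454):574--588.

\bibitem[Yang(2004)]{yang2004}
Yang, Y. (2004). Combining forecasting procedures: Some theoretical results. \emph{Econometric Theory}, 20(1):176--222.

\end{thebibliography}

\appendix

\section{Proof of Section~\ref{sec:dense}}\label{app:dense}

\subsection{Aggregation of a finite list}

We begin with the consequence of \eqref{eq:identity} on which the proof rests.

\begin{lemma}[A shifted mean costs logarithmic loss]\label{lem:shift}
Let $p$ and $q$ be densities on $\RR$ with means $0$ and $\Delta$, and suppose that $\int y^2(p+q)\,dy\le V<\infty$. Then $D(p\|q)\ge\Delta^2/(2V)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
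Put $\lambda=\Delta/V$ and $\psi_\pm(y)=1\pm\lambda y+\lambda^2y^2/2$. These functions are positive, and $\psi_+\psi_-\ge1$ by \eqref{eq:identity}. Hence, wherever $p>0$,
\begin{align*}
\log(q/p)\le\log(\psi_-q/p)+\log\psi_+\le\psi_-q/p+\psi_+-2.
\end{align*}
Integrating against $p$, and using $\psi_-q\ge0$ on $\{p=0\}$, gives
\[
-D(p\|q)\le\int\psi_-q+\int\psi_+p-2\le-\lambda\Delta+\frac{\lambda^2V}{2}=-\frac{\Delta^2}{2V}.\qedhere
\]
\end{proof}

\begin{proposition}[Risk bound for a finite list]\label{prop:list}
Let Assumption~\ref{ass:noise} hold. Apply steps (b)--(d) of Algorithm~\ref{alg} to any $\cF_t$-measurable predictors $\mu_1^t,\ldots,\mu_N^t$ satisfying $|\mu_s^t-f_0|\le B$ for a constant $B>0$. Put $V=B^2+2\bar\sigma^2$ and $C_3=C_3(\underline\sigma/(2\bar\sigma),B/\underline\sigma)$. Then, for every $s\in[N]$,
\begin{align}
R_3(\tilde f)&\le2V\left[\frac{\log N}{n_3}+\frac{C_3}{\sigma^2}\{R_3(\mu_s)+2R_2(\mu_s)\}+\frac{2C_3\kappa}{n_2}\right], \label{eq:list}\\
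\EE\|\hat f_0-f_0\|^2&\le8R_3(\tilde f)+2R_3(\mu_s). \label{eq:projection}
\end{align}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:list}]
\textbf{We first follow the weight of candidate $s$.} Fix $t\in I_3$ and condition on $\cF_t$ and $X_{t+1}$. Then $\varepsilon_{t+1}$ has density $p$, and the following quantities are fixed:
\begin{align*}
u_j=\mu_j^t(X_{t+1})-f_0(X_{t+1}),\qquad q_j(y)=\frac1{\hat\sigma_j}h\Big(\frac{y-u_j}{\hat\sigma_j}\Big),\qquad q=\sum_{j=1}^Nw_{j,t}q_j.
\end{align*}
The density $q$ has mean $\Delta=\tilde f^t(X_{t+1})-f_0(X_{t+1})$ and second moment $\sum_jw_{j,t}(u_j^2+\hat\sigma_j^2)\le B^2+\bar\sigma^2$. The update in step (c) reads $w_{s,t+1}/w_{s,t}=q_s(\varepsilon_{t+1})/q(\varepsilon_{t+1})$. Apply Lemma~\ref{lem:shift} to $q$, and Assumption~\ref{ass:noise} with $\tau=\hat\sigma_s/\sigma$ and $u=u_s/\sigma$ to $q_s$. This gives
\begin{align}
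\EE\Big[\log\frac{w_{s,t+1}}{w_{s,t}}\Bigm|\cF_t,X_{t+1}\Big]
=D(p\|q)-D(p\|q_s)
\ge\frac{\Delta^2}{2V}-\frac{C_3}{\sigma^2}\{u_s^2+(\hat\sigma_s-\sigma)^2\}. \label{eq:drift}
\end{align}
All logarithms here are almost surely finite and integrable: $\int p\,|\log(p/q_j)|\le D(p\|q_j)+2$ is bounded by a constant, and $\min_jq_j\le q\le\max_jq_j$.

The increments $\log(w_{s,t+1}/w_{s,t})$, $t\in I_3$, sum to $\log(Nw_{s,n})\le\log N$. Taking expectations in \eqref{eq:drift}, averaging over $t$ and using \eqref{eq:risk}, we obtain
\begin{align}
\frac{R_3(\tilde f)}{2V}\le\frac{\log N}{n_3}+\frac{C_3}{\sigma^2}\{R_3(\mu_s)+\EE(\hat\sigma_s-\sigma)^2\}. \label{eq:summed}
\end{align}

\textbf{We next bound the scale error.} Let $\sigma_*=(n_2^{-1}\sum_{t\in I_2}\varepsilon_{t+1}^2)^{1/2}$. Clipping cannot move $\tilde\sigma_s$ away from $\sigma$, so the triangle inequality in $\RR^{n_2}$ yields
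\begin{align}
|\hat\sigma_s-\sigma|&\le|\tilde\sigma_s-\sigma_*|+|\sigma_*-\sigma|\notag\\
&\le\Big[\frac1{n_2}\sum_{t\in I_2}\{\mu_s^t(X_{t+1})-f_0(X_{t+1})\}^2\Big]^{1/2}+\frac{|\sigma_*^2-\sigma^2|}{\sigma}. \label{eq:scale}
\end{align}
The i.i.d.\ average $\sigma_*^2$ has mean $\sigma^2$ and variance at most $\kappa\sigma^4/n_2$. Hence $\EE(\hat\sigma_s-\sigma)^2\le2R_2(\mu_s)+2\kappa\sigma^2/n_2$, and \eqref{eq:summed} gives \eqref{eq:list}.

\textbf{Finally, we treat the projection.} Since $\|\hat f_0-\tilde f_0\|\le\|\bar\mu_s-\tilde f_0\|$, we have
\begin{align*}
\|\hat f_0-f_0\|\le2\|\tilde f_0-f_0\|+\|\bar\mu_s-f_0\|.
\end{align*}
Squaring, applying Jensen's inequality to the two time averages and taking expectations proves \eqref{eq:projection}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dense}}\label{app:dense-theorem}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
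\textbf{We first consider an arbitrary gate.} Fix $\theta\in\Theta$ and a net point $\theta'=\theta^{(s)}$ with $\|\theta-\theta'\|_2\le\eta$. Write $g,g'$ for their gates and $z,z'$ for their scores, and put $\gamma=\EE\|g(X)-g'(X)\|_1^2$.

Let $e^t(x)\in\RR^{M_S+M}$ list the differences between the experts and their benchmarks. Then $\mu_s^t(x)-f^*(x;\theta')$ is the inner product of $e^t(x)$ with $(1,\ldots,1,g'(x))$, a vector of squared length at most $M_S+1$. By Cauchy--Schwarz and Assumption~\ref{ass:bounded}, pointwise in $x$,
\begin{align*}
|\mu_s^t-f_0|\le|f^*(\cdot;\theta)-f_0|+A\|g-g'\|_1+\sqrt{M_S+1}\,\|e^t\|_2.
\end{align*}
Assumption~\ref{ass:experts} now gives, for $b\in\{2,3\}$,
\begin{align*}
R_b(\mu_s)\le3\left\{\|f^*(\cdot;\theta)-f_0\|^2+A^2\gamma+C_2(M_S+1)(M_S+M)\bar a_{n_b}^2\right\}.
\end{align*}
Proposition~\ref{prop:list} applies with $B=(M_S+2)A$. Since $n_2\asymp n_3\asymp n$, it yields
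\begin{align}
R_3(\tilde f)+\EE\|\hat f_0-f_0\|^2\lesssim\|f^*(\cdot;\theta)-f_0\|^2+M(\bar a_{n_2}^2+\bar a_{n_3}^2)+\gamma+\frac{1+\log N}{n}. \label{eq:general}
\end{align}
To bound $\gamma$, we use that the scores are close. By Cauchy--Schwarz, for every $x\in\cX$,
\begin{align}
\|z-z'\|_2\le\delta:=\eta\sqrt{1+C_X^2d}\lesssim\eta\sqrt d. \label{eq:scores}
\end{align}

\textbf{We now specialize to softmax.} By \eqref{eq:scores}, the numerator and the denominator in \eqref{eq:softmax} each change by a factor between $e^{-\delta}$ and $e^\delta$. Thus $g'_m\ge e^{-2\delta}g_m\ge(1-2\delta)g_m$. As $g$ and $g'$ are probability vectors,
\begin{align*}
\|g-g'\|_1=2\sum_{m=1}^M[g_m-g'_m]_+\le4\delta.
\end{align*}
The upper bound on $\eta$ gives $\gamma\le16\delta^2\lesssim Md/n$. The lower bound on $\eta$ and \eqref{eq:net} give $1+\log N\lesssim Md\log(Mdn)$. Substitute these bounds in \eqref{eq:general} and take the infimum over $\theta\in\Theta$.
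\end{proof}

\section{Proof of Section~\ref{sec:sparse}}\label{app:sparse}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Fix $\theta\in\Theta_r$ and keep the notation of Appendix~\ref{app:dense-theorem}. The bounds \eqref{eq:general} and \eqref{eq:scores} hold for any gate, and the net point $\theta'$ need not lie in $\Theta_r$.

If $|z_i-z_j|>2\delta$ for all $i\ne j$, then $z$ and $z'$ have the same strict ordering. In that case $J(z)=J(z')$ and Definition~\ref{def:regular} applies. In all cases $\|g-g'\|_1\le2$. Using $\|\cdot\|_1\le\sqrt M\|\cdot\|_2$, we therefore have
\begin{align}
\|g-g'\|_1\le L_\phi M^{l_\phi+1/2}\delta+2\sum_{i<j}\one\{|z_i-z_j|\le2\delta\}. \label{eq:topk-round}
\end{align}
Each $z_i-z_j$ is affine in $x$ with slope of norm at least $r$. By Assumption~\ref{ass:margin}, each of the at most $M^2/2$ indicators has expectation at most $2C_4\delta/r$. The mesh gives $\delta\lesssim dr/(nM^{2+2l_\phi})$, so
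\begin{align*}
\gamma\le2\,\EE\|g(X)-g'(X)\|_1\le2L_\phi M^{l_\phi+1/2}\delta+\frac{4C_4M^2\delta}{r}\lesssim\frac dn.
\end{align*}
For this mesh, \eqref{eq:net} gives $1+\log N\lesssim Md\log(Mdn/r)$. Substitute these bounds in \eqref{eq:general} and take the infimum over $\theta\in\Theta_r$.
\end{proof}

\end{document}
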